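# Geometry of Least-Index Tie-Breaking: A Stretched-Exponential Stall for Every Entering Rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** Klee and Kleinschmidt showed that the Gass–Saaty entering rule, with a generic auxiliary objective, terminates however ties in the ratio test are broken. It is shown here that when ties are broken by least index, no entering rule can guarantee even a quasi-polynomial number of pivots. There are linear programs with n variables, slacks included, on which every sequence of improving pivots from the slack basis stays at a nonoptimal vertex for exp(Ω(n^{1/3}/log^{2/3} n)) steps. After rescaling, the same holds when ties go to the largest pivot element. These programs have exponentially long coefficients. In terms of the input length N, the construction gives N^{Ω(log N/log log N)} steps. With uniformly random tie-breaking, on the other hand, some entering rule has an expected stall of O(n²) pivots at each vertex.

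## Introduction

A pivot of the simplex method involves two decisions. An *entering rule* selects a variable with positive reduced cost, and a *tie-breaking rule* selects the leaving variable among those that attain the minimum ratio. Two standard tie-breaking rules are the least index, as in Bland [6], and the largest pivot element, as in Harris [10]. A sequence of pivots that does not change the vertex is a *stall*.

Klee and Kleinschmidt [13] proved that the parametric rule of Gass and Saaty [9] cannot cycle when its line of objectives is in general position, whatever is done about ties. Magnanti and Orlin [16] obtained closely related rules. Thus the entering rule alone can secure finiteness. It is natural to ask whether it can also secure efficiency.

We show that it cannot. For least-index tie-breaking, with a numbering of the variables that is part of the construction, we give programs on which *every* choice of entering variables produces a long stall at a nonoptimal vertex. The entering rule may be randomized, may remember the past, and may know the optimal solution. According to the choice of two parameters, the length of the stall is:

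- (a) exp(Ω(n^{1/3}/log^{2/3} n)), where n counts the variables in standard form;
- (b) n^{Ω(d/log d)} as n grows, for infinitely many fixed dimensions d;
- (c) N^{Ω(log N/log log N)}, where N is the binary length of the input.

In (a) the coefficients are exponentially long, as in the interior-point lower bound of [1]. After the variables are rescaled, all three bounds hold for largest-pivot tie-breaking.

The published lower bounds known to us restrict the entering rule. Klee and Minty [14] and Avis and Chvátal [2] treat particular rules, and Cunningham [7] exhibits exponential stalls on networks. Black [3], Black and Xue [5], and Disser *et al.* [8] treat large classes of rules.

Bound (a) has no counterpart for the other usual ways of handling ties. Lexicographic tie-breaking simulates a nondegenerate program. For a generic bounded objective, the monotone form of the Kalai–Kleitman bound [12], [18, Theorem 3.10] then supplies a sequence of n^{O(log n)} pivots. When both decisions may be chosen freely, Kukharenko and Sanità [15] end a stall in linearly many pivots (see also [4], [17]). We adapt their argument to obtain a quadratic expected bound for random tie-breaking. Since our long sequences consist of degenerate pivots, they say nothing about diameters of polytopes.

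The first three sections are geometric, and the simplex method returns in the fourth. The sections are: 1. Simple cones and least-index walks; 2. A layered system of half-spaces; 3. Walks through the layered system; 4. Computational consequences; 5. Upper bounds for comparison.

## 1. Simple Cones and Least-Index Walks

The linear part of an affine function φ is denoted by φ′. Its *norm* ‖φ‖ is the sum of the absolute values of its coefficients, including the constant term.

Consider an ordered list of affine *constraints* s₁(x) ≥ 0, …, s_h(x) ≥ 0 on ℝ^d that have a common solution. A *corner* is a set B of d constraints whose linear parts are independent. Its *apex* x_B is the point at which they are all tight. Their linear parts generate a simple cone C(B).

Suppose that x_B violates some constraint, and let s_j be the first one violated. Write

s_j = Σ_{i∈B} μ_i s_i + s_j(x_B).  (1)

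Evaluation at a common solution shows that some μ_i is positive. A *step* replaces any one i having μ_i > 0 by j, and so produces another corner. A *walk* is a sequence of steps, continued as long as the apex is infeasible. In Section 4 the choice of i becomes the choice of an entering variable.

**Lemma 1.1.** *If s_j′ = Σ_{i∈I} s_i′ − f, where I ⊂ B and f ∈ C(B), then the step removes a member of I.*

*Proof.* The hypothesis gives μ_i ≤ 0 for i ∉ I. □

**Lemma 1.2.** *Partition the coordinates into classes, and let σ_a be the sum of the coordinates in class a. Suppose that for each a the cone C(B) contains σ_a − Σ_b c_{ab}σ_b, where c_{ab} ≥ 0 and Σ_b c_{ab} < 1. Then C(B) contains every σ_a.*

*Proof.* The matrix (I − c)⁻¹ = I + c + c² + ⋯ is nonnegative. □

When B contains a constraint x_v ≥ φ(x), we say that v *holds* φ. Suppose that the first violated constraint is x_v ≥ ψ(x) and that (ψ − φ)′ ∈ C(B). By Lemma 1.1 the step must exchange these two constraints, and we say that v is *raised* to ψ.

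A corner is *plain* if it consists of one constraint x_v ≥ φ_v(x) for each v, where ‖φ_v‖ < 1 and φ_v′ has nonnegative coefficients. By Lemma 1.2, the cone of a plain corner contains every linear function with nonnegative coefficients.

## 2. A Layered System of Half-Spaces

The construction rests on one observation. Suppose that x_v ≥ a and x_{v′} ≥ a are tight and that x_v + x_{v′} ≥ 2a + 3 is imposed. The walk must give up one of the two bounds, and lifting the surviving bound then lowers the other coordinate. A knockout tournament of such contests lowers all coordinates but one. The early constraints become violated again, and the walk must repeat nearly all of its previous work.

A fixed ordering cannot know which bound survived. We therefore lift both bounds only to a + 1, which the loser already satisfies. The rest of the increase is hidden in the coefficient of a *switch* coordinate that is raised afterwards.

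Fix integers K ≥ 1 and L ≥ 2. Let p be the least positive integer with 2^p ≥ 2pL, and set

m = 2p, d = mL, D = 2^p, M = 3m + 8, Λ = mM, ε = 1/(50D²), Q = 100D⁵.

Then 8 ≤ m ≤ D/2, d ≤ D, Λ ≤ D², and d = O(L log L).

Divide the coordinates 1, …, d into *blocks* T₁, …, T_L of size m. Let V_ℓ = T₁ ∪ ⋯ ∪ T_ℓ, with V₀ empty, and let g_ℓ = Σ_{v∈V_ℓ} x_v. A *j-group* is a set of integers {a2^j + 1, …, (a+1)2^j} with a ≥ 0. Its two *halves* are (j−1)-groups. Define scales by

w_L = 1/Q,  η_{ℓ,r} = w_ℓ⁵ Q^{r−K} (1 ≤ r ≤ K),  w_{ℓ−1} = η_{ℓ,1}^{m+1}.

The system begins with the *floors* x_v ≥ 0. These are followed by *layers* 1, …, L. Layer ℓ consists of the following, in order, where t₁, …, t_m are the coordinates in T_ℓ (its *switches*).

- The *bypass* constraints x_v ≥ β_ℓ for v ∈ V_ℓ, where
 β_ℓ = w_ℓ³(t₁ + ⋯ + t_m − w_ℓ) + w_ℓ⁵ g_{ℓ−1}.
- *Rounds* 1, …, K, described below.
- The *closing* constraints x_v ≥ γ_ℓ for v ∈ V_ℓ, where γ_ℓ = w_ℓ²(1 + g_ℓ). Those for V_{ℓ−1} come first, followed by those for t_m, t_{m−1}, …, t₁.

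To describe round r, write η = η_{ℓ,r}, u = η^{m+1}, g = g_{ℓ−1}, t₀ = 1, and y_i = t_i/η^i. Put

ξ = ε(g + y₁ + ⋯ + y_m),  z = ξ + Λy_m,  E_k = M Σ_{i=1}^k (y_i − 1) − Λy_m.

For 1 ≤ j ≤ p, define

- α₀ = 6 + E₀ + z = 6 + ξ,
- α_j = 6j + 1 + 5y_{2j−1} + E_{2j−2} + 2^j z,
- α_{p+1} = 6p + 7 + E_m + 2^p z,
- δ_j = 12j + 3 + 2E_{2j−2} + 2^j z,
- π_j = 6j + 5 + 5y_{2j} + E_{2j−1}.

The *working constraints* of the round come in three kinds of families, with v and v′ ranging over V_{ℓ−1}:

- [α_j]: x_v ≥ uα_j;
- [π_j]: x_v ≥ uπ_j;
- [δ_j]: x_v + x_{v′} ≥ uδ_j, for v and v′ in different halves of one j-group.

The round also has m *controls*. Control i is t_i ≥ 2ηt_{i−1} − η^i, that is, y_i ≥ 2y_{i−1} − 1. These constraints are arranged in lists, with any order inside a family:

- Φ_{2j−2} consists of [δ_j], [α_j], and control 2j−1, preceded by [α₀] when j = 1;
- Φ_{2j−1} consists of [π_j] and control 2j;
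- Φ_m consists of [α_{p+1}].

The round contains the lists in the *reverse* order Φ_m, Φ_{m−1}, …, Φ₀. This completes the construction.

Each pair of coordinates occurs in at most one family [δ_j] of a round. A round therefore has at most d²/2 + (m+2)d + m constraints, and the whole system has at most 2KLd².

Within layer ℓ, let ω_r denote the function uα_{p+1} of round r, and let ω₀ = γ_{ℓ−1}. By the *controls of round 0* we mean the floors of the switches. Write φ ≼ ψ when (ψ − φ)′ is a nonnegative combination of g, t₁, …, t_m. Three properties are used repeatedly.

**P1:** *With w = w_ℓ, all right sides in the rounds of layer ℓ and in lower layers have norm less than w⁴/2. Also ‖β_ℓ‖ ≤ Dw³ < w²/2 and ‖γ_ℓ‖ ≤ w/(2D).*

Indeed, as functions of g, y₁, …, y_m, the α's, δ's and π's have norm at most 2DΛ ≤ 2D³. A working right side therefore has norm at most 2D⁴η as a function of x, and η ≤ w⁵. The other bounds are immediate from w ≤ 1/Q. In particular, (1, …, 1) satisfies the whole system.

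**P2:** *Let ψ be ω₀, or a working right side from a round before round r in the same layer. Then ψ/u has norm at most ε in the variables g, y₁, …, y_m of round r.*

Passing back one round divides u by Q^{m+1} and multiplies y_i by Q^i, and 2D³/Q = ε. For ω₀ the norm is at most 2w_{ℓ−1}, since u ≥ w_{ℓ−1}.

**P3:** *In round r,*

*ω_{r−1} ≼ uα₀,  α₀ ≼ α₁ ≼ ⋯ ≼ α_{p+1},  π₁ ≼ ⋯ ≼ π_p ≼ α_{p+1},*

*2α_{j−1} ≼ δ_j ≼ 2α_j,  δ_j − α_j ≼ π_j.*

The first relation follows from P2. The others follow by subtraction: each term −5y_i or −10y_i is offset by a term My_i or 2My_i from the E's.

Call x *small* if Σ|x_v| ≤ 1/2. At a small point, |φ(x)| ≤ ‖φ‖ for every φ, and γ_ℓ(x) ≥ w_ℓ²/2.

**Lemma 2.1.** *Let x be small, and fix a layer ℓ.*

*(a) If x_v ≥ γ_ℓ(x) for all v ∈ V_ℓ, then x satisfies layers 1, …, ℓ.*

*(b) If t₁ + ⋯ + t_m ≤ w_ℓ/2, then β_ℓ(x) < 0.*

*(c) Suppose that the controls of round r ≥ 0 are tight at x. Then 0 < ω₀ < ⋯ < ω_r at x, and if r ≥ 1 the function uα_p of round r lies strictly between ω_{r−1} and ω_r. If also 0 ≤ q ≤ r and x_v ≥ ω_q(x) for all v ∈ V_{ℓ−1}, then x satisfies the lower layers, the bypass constraints, and rounds 1, …, q.*

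*Proof.* Part (a) follows from P1, and (b) from the definition of β_ℓ.

For (c), consider a round q with 1 ≤ q ≤ r. Its variables have the values y_i = Q^{(r−q)i} ≥ 1, so its controls hold. At y = (1, …, 1) and g = 0, each of the following differences is at least 1:

α_{p+1} − α_j (j ≤ p),  α_{p+1} − δ_j/2,  α_{p+1} − π_j,  α_p − α₀,  α₀ − ω_{q−1}/u.

By P3 they do not decrease when the y_i increase, and their coefficients of g are at most Dε in absolute value. Hence they are positive at x. This gives the stated order. It also shows that the family [α_{p+1}] of round q implies the rest of that round, together with x_v ≥ ω_{q−1}(x) on V_{ℓ−1}. Descend on q and finish with (a) and (b). □

## 3. Walks Through the Layered System

For every corner considered below, the equations of the apex can be written x_v = ψ_v(x), where each ψ_v is a right side or a difference of two right sides. By P1, ‖ψ_v‖ ≤ w_L/D. It follows that max|x_v| ≤ w_L/D, so *every such apex is small*.

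A constraint from a family [α_p] is called a *champion constraint*. For 0 ≤ ℓ ≤ L and S ⊂ V_ℓ, an *(ℓ, S)-frame* is a set F consisting of one constraint x_v ≥ φ_v for each v ∉ S, such that:

- each member of F is a floor, or is a control or champion constraint of a round that lies in a layer above ℓ and has all its controls in F;
- the constraint of each v ∈ V_ℓ∖S is a champion constraint.

Consider a small point at which F is tight. Each round represented in F has y = (1, …, 1), α_p ≥ 2, and u ≥ w_ℓ. Therefore

x_v ≥ 0 for v ∉ S,  x_v ≥ 2w_ℓ for v ∈ V_ℓ∖S.  (2)

By P1, as long as x ≥ 0, any constraint of layers 1, …, ℓ whose left side involves V_ℓ∖S is satisfied. We ignore such constraints from now on.

Suppose that T_ℓ ⊂ S, and put R = S∖T_ℓ. For 0 ≤ r ≤ K, let B_r be the plain corner consisting of F, the controls of round r of layer ℓ, and the constraints x_v ≥ ω_r for v ∈ R. The next lemma describes the tournament.

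**Lemma 3.1.** *For 1 ≤ r ≤ K, every walk from B_{r−1} reaches, after at least one step, a corner consisting of F, the controls of round r, the champion constraint of round r for one c ∈ R, and the floors of R∖{c}. (If R is empty there is no c.)*

*Proof.* Say that a corner is in *phase k* if it contains controls 1, …, k of round r and controls k+1, …, m of round r−1. We first record what holds in a phase k < m.

*The switches.* We have y_i = 1 for i ≤ k. If r = 1, the other switches are zero. If r > 1, put η̃ = η/Q. Induction on i gives t_i ≥ η̃^i for all i, and

η̃t_{i−1} ≤ t_i ≤ 2η̃t_{i−1} for i > k.

In either case 0 ≤ y_i ≤ 2/Q for i > k, and the controls of all earlier rounds hold. The only violated control of round r is control k+1. Lemma 2.1(b) gives β_ℓ < 0.

*Nominal values.* Define the *nominal value* of an α, δ or π by setting ξ = 0, y_i = 1 for i ≤ k, and y_i = 0 for i > k. It is an integer, and it differs from the true value by at most D²ε + 2ε < 1/10. For a family in Φ_{k′} with k′ > k, the nominal value is at most 6p + 7 − M = −1. Hence these lists hold whenever x ≥ 0.

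*The opening.* The walk starts in phase 0. While each v ∈ R holds ω_{r−1} or uα₀, the corner is plain and 0 < ω_{r−1} ≤ εu < uα₀ at its apex. By Lemma 2.1(c) and the preceding paragraph, everything before [α₀] holds. By P3, the members of R are raised to uα₀ one at a time.

*The stages.* We claim that for j = 1, …, p+1 the walk reaches a corner of the following description.

(I_j) The corner contains F and is in phase 2j−2. In each (j−1)-group that meets R, exactly one member of R, its *leader*, holds uα_{j−1}. The other members of R hold uπ_{j−1}.

The opening establishes (I₁). For j ≤ p, the passage from (I_j) to (I_{j+1}) consists of these moves:

1. In each j-group with two leaders, their constraint from [δ_j] enters, and one of the two loses its own constraint. That one is the *loser*, and it ceases to be a leader.
2. Each remaining leader is raised to uα_j.
3. Control 2j−1 replaces the old constraint of its switch.
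4. Each nonleader in R acquires uπ_j. A loser gives up its pair constraint, and any other nonleader gives up uπ_{j−1}.
5. Control 2j replaces the old constraint of its switch.

To prove this, we establish two facts about any corner from which one of these moves is to be made.

First, *C(B) contains g, t₁, …, t_m*. Choose constraints of B whose left sides partition R, using the pair constraint whenever one is present. Their sum has the form Σ_{v∈R} x_v ≥ uφ. Here φ is the sum of a constant, a nonnegative combination of the y_i, and az − |R|Λy_m for some a.

A j-group in which R meets just one half contributes at least 2^{j−1} to a. A j-group in which R meets both halves contributes at least 2^j, through two leaders, a pair constraint, or a leader holding uα_j. Thus a ≥ |R|, and 0 ≼ φ. The remaining constraints of B have right sides with nonnegative linear parts, and these involve R only through Σ_{v∈R} x_v. By P1, Lemma 1.2 applies to the partition into R and singletons. This proves the first fact, so φ ≼ ψ implies (ψ − φ)′ ∈ C(B).

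Second, *in phase k the first violated constraint lies in Φ_k*. For v ∈ R, the number x_v/u is within 1/5 of the appropriate entry of this table.

| | leaders | losers | other members of R |
|---|---|---|---|
| at (I_j) | 6j | – | 6j+4 |
| after move 1 | 6j | 6j+3 | 6j+4 |
| after move 2 | 6j+1 | 6j+2 | 6j+4 |
| after move 3 | 6j+6 | 6j−3 | 6j+4 |
| after move 4 | 6j+6 | 6j+5 | 6j+5 |

During a move, each coordinate has its entry from before or after that move. In particular x_v > u ≥ w_{ℓ−1}. So the floors, the lower layers, the bypass constraints and the earlier rounds hold, by P1, P2 and the remarks on the switches. The lists Φ_{k′} with k′ > k hold as well, while control k+1 fails. This proves the second fact.

The moves can now be read off, since a nominal difference of 1 exceeds the total error in any comparison.

In phase 2j−2, δ_j has nominal value 12j+3. It is violated exactly by pairs of leaders. As 2α_{j−1} ≼ δ_j, Lemma 1.1 forces the removal of one of their two constraints. This is move 1.

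Next, α_j has nominal value 6j+1 and is violated exactly by the leaders that still hold uα_{j−1}. Raising them leaves [δ_j] satisfied, and also [α₀] when j = 1. This is move 2.

A new control has at least as large a coefficient on the preceding switch as the old one. So the switch is raised, which gives move 3 and, later, move 5.

In phase 2j−1, π_j has nominal value 6j+5 and is violated exactly by the nonleaders that do not yet hold it. One that holds uπ_{j−1} is raised, by P3. For a loser v with partner v′,

x_v − uπ_j = (x_v + x_{v′} − uδ_j) − (x_{v′} − uα_j) − u(π_j − δ_j + α_j).

By P3 and Lemma 1.1, the pair constraint is removed. This is move 4, and the claim follows.

*The fall.* At (I_{p+1}) all y_i equal 1. All coordinates lie in one p-group, so there is a single leader c, which holds uα_p > 0. Every other v ∈ R has

x_v = uπ_p = u(3m + 10 − Λ) < 0.

The floors of these coordinates are therefore the first violated constraints.

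The controls put y₁ and y_i − 2y_{i−1} (i ≥ 2) in C(B). Hence C(B) contains every y_i and every y_m − y_i for 1 ≤ i ≤ m, and so it contains

−π_p′ = (M − 5)y_m + M Σ_{i=1}^{m−1} (y_m − y_i).

Thus each v ∈ R∖{c} in turn is raised from uπ_p to its floor. □

Let N_k = K^{⌈k/2⌉} for k ≥ 1, and N_k = 0 for k ≤ 0.

**Theorem 3.2.** *Let F be an (ℓ, S)-frame, and suppose that S contains at least k blocks. Every walk that starts from F together with the floors of S has an initial segment of at least N_k steps that ends at the corner*

*F ∪ {x_v ≥ γ_ℓ : v ∈ S}.*

*In particular, every walk from the corner of all floors is finite and has at least K^{⌈L/2⌉} steps.*

*Proof.* We use induction on ℓ, the case ℓ = 0 being trivial. Write w = w_ℓ and R = S∖T_ℓ. Adding the floors of S ∩ T_ℓ to F produces an (ℓ−1, R)-frame. By induction the walk first reaches the corner in which this frame is intact and all members of R hold γ_{ℓ−1}. There are two cases.

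*Case 1: T_ℓ is not contained in S.* Then R contains k blocks, so N_k steps have already been taken. Consider the plain corners containing F in which each v ∈ S holds its present function, or β_ℓ, or γ_ℓ.

By (2) some switch is at least 2w, and by P1 no switch is below −Dw³. Hence at the apex

0 < γ_{ℓ−1} < w⁴/2 < β_ℓ < γ_ℓ.

The floors hold, and so do the lower layers, by Lemma 2.1(a). The linear parts of 0, γ_{ℓ−1}, β_ℓ, γ_ℓ increase coefficientwise in that order. So the members of S are first raised to β_ℓ. After that all rounds of layer ℓ hold by P1, and the members of S are raised to γ_ℓ.

*Case 2: T_ℓ ⊂ S.* The walk is now at B₀. We show that it passes from B_{r−1} to B_r in at least max(1, N_{k−2}) steps.

Lemma 3.1 brings it to a corner consisting of an (ℓ−1, R∖{c})-frame and the floors of R∖{c}. This set contains at least k−2 blocks. By induction, after at least N_{k−2} more steps its members all hold ω₀, and the frame is intact.

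Now consider the plain corners containing F and the controls of round r, in which each v ∈ R holds one of ω₀, …, ω_r, except that c may still hold uα_p. Lemma 2.1(c) orders the values of these functions, and P3 orders their linear parts in the same way.

Let q ≤ r be largest such that x_v ≥ ω_q(x) throughout V_{ℓ−1}. If q < r, then by Lemma 2.1(c) the first violated constraint is some x_v ≥ ω_{q+1}, because that family opens round q+1. The coordinate v is then raised. This continues until B_r is reached.

Thus the walk reaches B_K after at least K·max(1, N_{k−2}) ≥ N_k steps.

It remains to follow the closing constraints. By P1, γ_ℓ exceeds ω_K and the right sides of the controls in value, and its linear part is coefficientwise at least as large. By Lemma 2.1(c), the members of R are raised to γ_ℓ in turn.

After that, the lower layers and all working constraints of layer ℓ hold by P1. No switch exceeds w/(2D), so the bypass constraints hold by Lemma 2.1(b). The switches are raised in the order t_m, …, t₁. A raised switch satisfies its control in every round, by P1. The switches not yet raised keep their values, so their controls continue to hold. The walk therefore reaches the required corner.

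For the last assertion take ℓ = L, S = V_L, and F empty. The final apex is feasible by Lemma 2.1(a). □

## 4. Computational Consequences

Let s₁, …, s_h be the system of Section 2. Introduce a variable λ and set ŝ_i(λ, x) = s_i′(x) + λs_i(0). Consider the program

maximize λ subject to ŝ_i(λ, x) ≥ 0 (d < i ≤ h), λ + Σ x_v ≤ 1, λ ≥ 0, x ≥ 0.  (3)

In standard form it has n = h + 2 variables. Number them ŝ₁, …, ŝ_h, then λ, then the slack of the bounding constraint. The first d of them are the x_v. The slack basis represents the origin. The origin is not optimal, since the point with all coordinates 1/(d+1) is feasible.

**Theorem 4.1.** *For all K ≥ 1 and L ≥ 2, program (3) is bounded, has dimension d + 1 = O(L log L), and has n ≤ 2KLd² + 2 variables in standard form. Start the simplex method at the slack basis and break ratio-test ties by least index. Then every choice of entering variables with positive reduced cost makes at least K^{⌈L/2⌉} degenerate pivots at the origin.*

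*After a positive rescaling of the variables, which increases the input length only polynomially, the same holds when ties go to the largest pivot element.*

*Proof.* Suppose that an entering variable has been selected, that the other nonbasic variables form a corner B, and that the pivot direction is a positive multiple of (1, x_B). This is so initially, when λ is the only improving variable and B consists of the floors.

Along (1, x_B), the variable ŝ_i changes at the rate s_i(x_B), and λ increases. The slack of the bounding constraint has value 1, and all other variables have value 0. So the variables with ratio zero are exactly those whose constraints x_B violates.

If there are any, the first one, ŝ_j, leaves. The nonbasic variables are then B ∪ {j}, and (1) gives the objective row

λ = (Σ_{i∈B} μ_i ŝ_i − ŝ_j) / |s_j(x_B)|.

The improving variables are the ŝ_i with μ_i > 0. When one is selected, λ increases while the variables of B̃ = (B∖{i}) ∪ {j} remain zero. The new direction is therefore a positive multiple of (1, x_{B̃}). Thus the degenerate pivots are the steps of a walk, and Theorem 3.2 applies.

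Now choose W larger than the absolute ratio of any two nonzero entries in a column of any tableau. By Cramer's rule W can have polynomial length. Replace the ith variable by W^{−i} times itself. The signs of the reduced costs are unchanged. The entry in the row of variable i and the column of variable e is multiplied by W^{e−i}. Among the tied rows, the largest pivot element now belongs to the least index. □

The three bounds of the Introduction follow.

(a) For K = 2, we have n = O(L³ log² L), and the stall has length at least 2^{L/2} = exp(Ω(n^{1/3}/log^{2/3} n)).

(b) For fixed L the dimension is fixed and n = O(K). The stall has length Ω(n^{L/2}), where L = Ω(d/log d).

(c) Write w_ℓ = Q^{−e_ℓ}. Then e_L = 1 and e_{ℓ−1} ≤ (m+1)(5e_ℓ + K), so e_ℓ ≤ K(6m+6)^{L−ℓ}. Each coefficient therefore has O(K(6m+6)^L log Q) bits. For K = L^L the input length N is K^{Θ(1)}, and the stall has length at least K^{L/2} = N^{Ω(log N/log log N)}.

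## 5. Upper Bounds for Comparison

Long stalls can be avoided when ties are broken at random. The proof adapts arguments of Kukharenko and Sanità [15] and Sanità [17, Lemma 5], in which the leaving variable is chosen deliberately. The added observation is that an unlucky choice loses nothing. The entering rule uses an improving direction or an optimality certificate, so it is not a new way of solving the program.

**Theorem 5.1.** *Consider max{cx : Ax = b, x ≥ 0} with n variables, ν of which are nonbasic in each basis. Suppose that ratio-test ties are broken uniformly at random. From any feasible basis, some entering rule makes an expected number of at most nν degenerate pivots before the method changes vertex or stops.*

*Proof.* Let Z index the variables that vanish at the vertex, and let J ⊂ Z index the nonbasic variables. For i ∈ J, let c̄_i be the reduced cost and e^i ∈ ker A the pivot direction, with e^i_i = 1. Set c̄_i = 0 outside J. In a degenerate pivot with entering variable i, the tied variables are the j ∈ Z with e^i_j < 0.

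Suppose first that the vertex is not optimal. Maintain f ∈ ker A with cf > 0 and f_i ≥ 0 on Z, and let P count the i ∈ J with f_i > 0. Since cf = Σ c̄_i f_i, there is an i with c̄_i > 0 and f_i > 0. Let it enter. If the pivot is degenerate, add to f the largest multiple of e^i that keeps it nonnegative on Z. Some tied j then has f_j = 0. The pivot does not increase P, and it decreases P if j leaves.

Suppose next that the vertex is optimal. By Farkas's lemma there is ρ ≥ 0, supported on Z, with cf = −ρf on ker A. Initially ρ may be taken to have at most ν nonzero entries. Let P count the i ∉ J with ρ_i > 0.

If the basis is not optimal, let θ < 1 be the minimum of ρ_i/(ρ_i + c̄_i) over the i with c̄_i > 0. Replace ρ by (1−θ)ρ − θc̄. This preserves P, the nonnegativity of ρ, and the identity cf = −ρf. Let a minimizing i enter. Now ρ_i = 0 and ρe^i = −c̄_i < 0, so some tied j has ρ_j > 0. Again the pivot does not increase P, and it decreases P if j leaves.

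In both cases P starts at no more than ν, never increases, and decreases with probability at least 1/n at each degenerate pivot. □

Finally, a recursion in the style of Kalai [11] limits how far (a) can be improved. Any least-index stall at a nonoptimal vertex is a walk in the affine space of directions f with cf = 1. Let W(h, d) be the greatest length of a shortest walk with at most h constraints in dimension d, and fix a corner B* with feasible apex.

Follow a shortest walk for the system without B* until a member of B* enters. From then on, or from the start if the initial corner meets B*, keep that member. This confines the walk to a hyperplane containing a feasible point. Hence

W(h, d) ≤ W(h−d, d) + 1 + W(h−1, d−1).

It follows that W(h, d) + 1 is at most the number of partitions of integers up to h into parts of size at most d, which is exp(O(√h)). So the exponent 1/3 in (a) cannot be raised beyond 1/2. We do not know the exact exponent, or whether a stretched-exponential stall is possible with coefficients of polynomial length.

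## References

[1] X. Allamigeon, P. Benchimol, S. Gaubert, and M. Joswig, Log-barrier interior point methods are not strongly polynomial, *SIAM J. Appl. Algebra Geom.* **2** (2018), 140–178.

[2] D. Avis and V. Chvátal, Notes on Bland's pivoting rule, *Math. Programming Stud.* **8** (1978), 24–34.

[3] A. E. Black, Exponential lower bounds for many pivot rules for the simplex method, arXiv:2403.04886 (2024).

[4] A. E. Black, S. Kafer, and L. Sanità, Escaping degeneracy by following shadow edges, arXiv:2610.12130 (2026).

[5] A. E. Black and L. Xue, Any proof of polynomial Hirsch must be completely incoherent, arXiv:2607.11628 (2026).

[6] R. G. Bland, New finite pivoting rules for the simplex method, *Math. Oper. Res.* **2** (1977), 103–107.

[7] W. H. Cunningham, Theoretical properties of the network simplex method, *Math. Oper. Res.* **4** (1979), 196–208.

[8] Y. Disser, G. Loho, M. Maat, and N. Mosis, Lower bounds for ranking-based pivot rules, arXiv:2512.16684 (2025).

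[9] S. Gass and T. Saaty, The computational algorithm for the parametric objective function, *Naval Res. Logist. Quart.* **2** (1955), 39–45.

[10] P. M. J. Harris, Pivot selection methods of the Devex LP code, *Math. Programming* **5** (1973), 1–28.

[11] G. Kalai, A subexponential randomized simplex algorithm, *Proc. 24th ACM Symposium on Theory of Computing* (1992), 475–482.

[12] G. Kalai and D. J. Kleitman, A quasi-polynomial bound for the diameter of graphs of polyhedra, *Bull. Amer. Math. Soc.* **26** (1992), 315–316.

[13] V. Klee and P. Kleinschmidt, Geometry of the Gass–Saaty parametric cost LP algorithm, *Discrete Comput. Geom.* **5** (1990), 13–26.

[14] V. Klee and G. J. Minty, How good is the simplex algorithm?, in *Inequalities III* (O. Shisha, ed.), Academic Press, New York, 1972.

[15] K. Kukharenko and L. Sanità, On the number of degenerate simplex pivots, arXiv:2311.15799 (2023).

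[16] T. L. Magnanti and J. B. Orlin, Parametric linear programming and anti-cycling pivoting rules, *Math. Programming* **41** (1988), 317–325.

[17] L. Sanità, Polynomial sequences of Simplex pivots on 0/1-polytopes, arXiv:2611.26830 (2026).

[18] G. M. Ziegler, *Lectures on Polytopes*, Springer-Verlag, New York, 1995.
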